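# A Classification of Attention Kernels for Maps Between Heavy-Tailed Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention can be undefined on measures with polynomial tails. Slower-growing kernels and logarithmic preprocessing have been proposed as remedies. We determine which of these choices let a transformer represent maps between heavy-tailed measures, tails included. After the symlog transform, transformers with kernel $g$ are stable at every depth and universal in the tails exactly when $\log g(s)=O(\sqrt s)$ and $-\log g(-s)$ has order $s$ as $s\to\infty$. Slow growth is therefore not enough: universality is decided by the decay of the kernel at negative scores. For such kernels, two attention layers with fixed weights turn an i.i.d. ensemble into one that approximates any continuously prescribed body and limit set of extremes. This holds even when the input tail cannot be inferred from the input body. Without the transform, every kernel is either unstable or forces each transformer to act on all tails by one fixed map. The classification extends to all Weibull-type tail classes, including the sub-Gaussian class. On none of them is softmax both stable and universal in the tails.

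## 1 Introduction

Learned maps between ensembles are used as surrogates in filtering and inverse problems. When the underlying laws are heavy-tailed, a surrogate is often needed precisely for its extreme outputs. It must then recognize the tail of its input and produce a tail that depends on that input.

Hargenrader, Calvello, and Chen (2026) observe that softmax attention diverges on Pareto-type measures. They test two remedies numerically: three slower-growing kernels, and a signed logarithmic (symlog) transform of the data. Their study leaves two questions open. Which kernels keep a deep transformer well defined on heavy-tailed measures? Which of those can produce the correct output tails?

We answer both questions with necessary and sufficient conditions. The answer separates kernels that perform alike in energy distance. With symlog, the linear-ELU and squared-ELU kernels are universal in the tails. The log-ELU kernel, which grows most slowly, cannot adapt its action on the tails to the input measure at any depth or width.

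### 1.1 Related work

Three lines of research are closest to ours.

**Attention on unbounded measures.** The formulation of attention on measures goes back to Vuckovic et al. (2020). Cole, Nelsen, and Furuya (2026) prove that softmax transformers preserve sub-Gaussianity, by showing that attention grows at most linearly in the query. Our stability proof follows that strategy and contains their statement as a special case. Bohbot et al. (2025) and Baptista et al. (2026) prove sampling rates, assuming sub-Gaussian tails wherever attention acts on unbounded tokens. Baptista et al. name the extension to heavy tails through other kernels as an open direction.

**Universal approximation.** Furuya, de Hoop, and Peyré (2025) use the Stone–Weierstrass theorem to prove that transformers approximate continuous in-context maps on compact token domains. Furuya, Nelsen, and Cole (2026) approximate continuous measure-to-measure operators on $\mathbb R^d$ in Wasserstein distance. Their network first truncates its input to a compact set, so it discards the tail. We use their construction for the body of the output in Theorem 2. Our weighted uniform norm was used for ReLU networks on the line by Hatano et al. (2020).

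**Tails of learned maps.** Lipschitz flows cannot turn light tails into heavy ones (Jaini et al., 2020), which has motivated explicit tail transforms (Hickling and Prangle, 2024). Limit sets of scaled samples describe multivariate extremes (Davis et al., 1988; Nolde and Wadsworth, 2022), and Murphy-Barltrop et al. (2024) fit them with neural networks. These methods train a model for a given distribution. Here one set of weights must handle every input measure.

### 1.2 Contributions

We prove three results.

- **Kernel classification.** Two asymptotic rates of the kernel decide whether transformers are stable, whether they are universal in the tails, and whether their action on tails is independent of the input (Theorem 1).
- **Operators on ensembles.** For every stable and universal kernel, one transformer reproduces the body and the extremes of a target operator from i.i.d. samples (Theorem 2).
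- **Need for a data transformation.** On untransformed polynomial tails, no kernel is both stable and able to adapt its action on tails (Theorem 3).

## 2 Background: Transformers on measures and tail classes

Throughout, $|x|$ is the maximum norm, $\langle x\rangle=1+|x|$, and $\operatorname{clip}(s)=\min\{\max\{s,0\},1\}$. All three are ReLU networks. A map $h$ is *homogeneous* if $h(cx)=ch(x)$ for $c\ge0$.

A *kernel* is a continuous nondecreasing function $g:\mathbb R\to(0,\infty)$. We describe a transformer through its *features*, which are functions of the input measure $\mu\in\mathcal P(\mathbb R^d)$ and a query $x\in\mathbb R^d$. The coordinates of $x$ are features of depth $0$. A ReLU network applied to finitely many features of depth at most $\ell$ is again a feature of depth at most $\ell$. If $q,k,v$ are features of depth at most $\ell$, then the *head*

$$
(\mu,x)\longmapsto\frac{\int g\big(q(\mu,x)\cdot k(\mu,y)\big)\,v(\mu,y)\,\mu(dy)}{\int g\big(q(\mu,x)\cdot k(\mu,y)\big)\,\mu(dy)} \tag{1}
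$$

is a feature of depth at most $\ell+1$. We call $q\cdot k$ its score and $v$ its value.

A *transformer with $\ell$ attention layers* is an $\mathbb R^{d'}$-valued feature $T$ of depth at most $\ell$. It is *defined at $\mu$* if all its integrals converge absolutely at every query. Its output measure is $T(\mu,\cdot)_\sharp\mu$.

This is the usual residual architecture with multi-head attention and ReLU feed-forward networks, without layer normalization. Each coordinate of a residual stream is a feature, and any finite list of features can be stored in a wide enough stream. Remark 1 discusses normalization.

For $\beta,a,B>0$, define

$$
\mathcal M(a,B)=\Big\{\mu:\int e^{a\langle y\rangle^\beta}\mu(dy)\le B\Big\},\qquad \mathcal T_\beta=\bigcup_{a,B>0}\mathcal M(a,B).
$$

Each $\mathcal M(a,B)$ is tight and weakly closed, hence weakly compact. The class $\mathcal T_2$ consists of the sub-Gaussian measures.

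The case $\beta=1$ is the heavy-tailed case. The coordinatewise symlog transform $\sigma(z)=\operatorname{sign}(z)\log(1+|z|)$ satisfies $e^{a|\sigma(z)|}=(1+|z|)^a$. Hence the law of $\sigma(Z)$ lies in $\mathcal T_1$ exactly when $Z$ has a finite moment of some positive order. This includes every Pareto law, even those with infinite mean.

## 3 Methods

We specify the notion of approximation, the target maps, and the kernel properties to be classified. Fix $\beta>0$.

### 3.1 Setting: approximation at every query

We measure error by the supremum of $|T(\mu,x)-G(\mu,x)|/\langle x\rangle$. Under symlog, an error $\varepsilon$ changes the magnitude $1+|\cdot|$ of an untransformed output by a factor of at most $e^{\varepsilon}(1+|z|)^\varepsilon$, where $z$ is the untransformed query. This norm therefore controls tail indices.

The supremum is taken over

$$
\Omega(a,B,b)=\Big\{(\mu,x):\ \mu\in\mathcal M(a,B),\quad \mu\big(\{y:|y|\ge|x|\}\big)\ge e^{-b\langle x\rangle^\beta}\Big\}. \tag{2}
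$$

The second condition asks that $\mu$ have some mass at the scale of the query. Some such condition is necessary, since for compactly supported $\mu$ every head is bounded in $x$.

For $\beta=1$ and suitable $b$, the condition holds at all queries when the untransformed law has a power-law lower bound on its tail. Appendix D shows that i.i.d. ensembles from such laws satisfy it, with high probability, at all of their own points.

### 3.2 Tail statistics and target maps

Let $\mathcal H$ be the countable family of nonnegative functions on $\mathbb R^d$ computed by ReLU networks with rational weights and no biases. These functions are homogeneous. For $\psi\in\mathcal H$, rational $\lambda>0$, and $t\ge1$, define

$$
\Phi_{\psi,\lambda}(\mu,t)=t^{-\beta}\log\int\exp\big(\min\{\psi(y),\lambda t\}^\beta\big)\,\mu(dy)\ \in[0,\lambda^\beta].
$$

These statistics are modeled on the functionals in Varadhan's lemma (Dembo and Zeitouni, 1998). They describe the tail of $\mu$ at scale $t$.

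For example, take $\beta=1$, $\psi(y)=p|y|$, and $\lambda=p$, and let $\mu$ be the law of $\sigma(Z)$. Then $\Phi_{\psi,\lambda}(\mu,t)=t^{-1}\log\mathbb E\min\{1+|Z|,e^t\}^p$. If $|Z|$ has tail index $\alpha$, this tends to $(p-\alpha)_+$.

Collect the measure, the query, and the tail statistics in the map

$$
J(\mu,x)=\Big(\mu,\ \frac{x}{\langle x\rangle},\ \big(\Phi_{\psi,\lambda}(\mu,\langle x\rangle)\big)_{\psi,\lambda}\Big).
$$

It takes values in the compact metrizable space $\mathcal Z=\mathcal M(a,B)\times[-1,1]^d\times\prod_{\psi,\lambda}[0,\lambda^\beta]$.

**Definition 1.** A map $G:\Omega(a,B,b)\to\mathbb R^{d'}$ is *tail-continuous* if $G(\mu,x)=\langle x\rangle F(J(\mu,x))$ for some continuous $F:\mathcal Z\to\mathbb R^{d'}$.

On a bounded set of queries, this is ordinary continuity in $(\mu,x)$. The class contains every map $A(\mu)x$ with $A$ weakly continuous. It also contains maps whose slope at infinity depends on the tail index of $\mu$, which is not a weakly continuous function of $\mu$.

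### 3.3 Kernel properties

**Definition 2.** A kernel is *stable* if every transformer is defined at every $\mu\in\mathcal T_\beta$ and has output measure in $\mathcal T_\beta$. A stable kernel is

- *tail-universal* if, for all $a,B,b,\varepsilon>0$ and every tail-continuous $G$, some transformer satisfies $|T(\mu,x)-G(\mu,x)|\le\varepsilon\langle x\rangle$ on $\Omega(a,B,b)$;
- *rigid* if every transformer $T$ has a continuous homogeneous map $h$ such that $T(\mu,x)=h(x)+o(|x|)$ as $|x|\to\infty$, uniformly on each $\mathcal M(a,B)$.

For $\beta=1$, instability means that some transformer either is undefined or produces an untransformed output with no finite moment of any positive order.

The classification uses two rates:

$$
\kappa_+=\lim_{s\to\infty}\frac{\log g(s)}{s^{\beta/2}},\qquad \kappa_-=\lim_{s\to\infty}\frac{-\log g(-s)}{s^{\beta}}. \tag{3}
$$

Except in Theorem 3, we assume that both limits exist in $[0,\infty]$.

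## 4 Results

### 4.1 Classification of attention kernels

**Theorem 1.** *Let $\beta>0$ and $d,d'\ge1$.*

*(a) The kernel is stable if and only if $\kappa_+<\infty$ and $\kappa_-<\infty$.*

*(b) A stable kernel is tail-universal if and only if $\kappa_->0$. In that case two attention layers suffice, and one does not.*

*(c) A stable kernel is rigid if and only if $\kappa_+=\kappa_-=0$.*

Appendices A–C give the proof. Table 1 applies the theorem to the four kernels of Hargenrader et al. (2026) and to two others. Softmax is stable only for $\beta\ge2$ and has $\kappa_->0$ only for $\beta\le1$. It is therefore never both stable and tail-universal.

**Table 1.** Classification of six kernels. The column for untransformed data follows from Theorem 3.

| kernel | $g(s)$, $s>0$ | $g(s)$, $s\le0$ | heavy tails, untransformed | heavy tails, symlog ($\beta=1$) | sub-Gaussian ($\beta=2$) |
|---|---|---|---|---|---|
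| softmax | $e^s$ | $e^s$ | unstable | unstable | stable, neither rigid nor universal |
| squared-ELU | $(1+s)^2$ | $e^{2s}$ | unstable | **universal** | rigid |
| linear-ELU | $1+s$ | $e^s$ | unstable | **universal** | rigid |
| log-ELU | $1+\log(1+s)$ | $(1-s)^{-1}$ | rigid | rigid | rigid |
| sigmoid | $(1+e^{-s})^{-1}$ | same | unstable | **universal** | rigid |
| probit | normal CDF | same | unstable | unstable | **universal** |

**Why the negative branch matters.** Take $\beta=1$ and a query of size $t$. Keys of comparable size have mass exponentially small in $t$. A score such as $\Lambda(\langle y\rangle-t)$, with $\Lambda$ large, can suppress the body enough to expose those keys if $g$ decays exponentially at $-\infty$. The head then averages over exceedances of a threshold set by the query, much as the estimator of Hill (1975) does. Softmax cannot use such a threshold, because $t$ cancels in (1).

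Our first attention layer uses thresholds to measure exponentially small probabilities. The second uses them to multiply those measurements by $t$, which a ReLU network cannot do uniformly on an unbounded range.

**Remark 1.** Both standard placements of layer normalization rule out tail universality. A post-norm model has bounded outputs, as Hargenrader et al. note. In a pre-norm model each sublayer adds a bounded vector, so the output is a fixed affine function of the query plus a bounded term.

### 4.2 Operators on heavy-tailed ensembles

We now take $\beta=1$ and pass from in-context maps to operators on ensembles. All points are in symlog coordinates.

Let $\mathcal S_d$ be the space of nonempty compact subsets of $\mathbb R^d$ that are star-shaped about $0$, with the Hausdorff distance $d_H$. Write $m_\psi(L)=\max_L\psi$.

**Definition 3.** A measure $\mu$ has *limit set* $L\in\mathcal S_d$ if, for every continuous homogeneous $\psi\ge0$,

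$$
\lim_{r\to\infty}r^{-1}\log\mu(\psi\ge r)=-1/m_\psi(L), \tag{4}
$$

with $1/0=\infty$.

The choice $\psi(y)=(y_j)_+$ gives the upper tail index of the $j$th untransformed coordinate. The choice $\psi(y)=\min\{y_1,y_2\}_+$ gives the decay rate of joint exceedances. Independent mirrored Pareto coordinates with indices $\alpha_1,\alpha_2$ have $L=\{\alpha_1|y_1|+\alpha_2|y_2|\le1\}$.

The limit set is visible in samples. Define

$$
\operatorname{hull}(y_1,\dots,y_n)=\bigcup_{i\le n}\big[0,\ y_i/\log n\big].
$$

The hull of an i.i.d. sample converges to $L$ in probability (Lemma 5). We compare bodies with $W(\nu,\nu')=\inf\mathbb E\min\{|Y-Y'|,1\}$, where the infimum is over couplings. This distance metrizes weak convergence.

Let $\mathcal K\subset\mathcal M(a,B)$ be weakly compact. Assume that each $\mu\in\mathcal K$ has an atomless first marginal and satisfies $\mu(|y|\ge r)\ge e^{-b(1+r)}$ for all $r\ge0$. Fix $\rho\in(0,1)$, and let $\mathcal L$ be the compact family of sets $L\in\mathcal S_d$ with $[-\rho,\rho]^d\subset L\subset[-1/\rho,1/\rho]^d$.

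**Theorem 2.** *Let $\beta=1$, $\kappa_+<\infty$, and $0<\kappa_-<\infty$. Suppose that $d\ge2$ or $d=d'=1$. Let*

$$
\Psi_{\rm body}:\mathcal K\to\mathcal P(\mathbb R^{d'}),\qquad \Psi_{\rm tail}:\mathcal K\times\mathcal L\to\mathcal S_{d'}
$$

*be continuous, and let $\varepsilon>0$. There is a transformer $T$ with two attention layers that has the following property.*

*Let $\mu\in\mathcal K$ have a limit set $L\in\mathcal L$. Draw $X_1,\dots,X_N$ independently from $\mu$, let $\mu_N$ be their empirical measure, and put $Y_i=T(\mu_N,X_i)$. Let $n=n_N\le N$ tend to infinity. Then, with probability tending to one as $N\to\infty$,*

$$
W\Big(\frac1N\sum_{i\le N}\delta_{Y_i},\ \Psi_{\rm body}(\mu)\Big)\le\varepsilon,\qquad
d_H\big(\operatorname{hull}(Y_1,\dots,Y_n),\ \Psi_{\rm tail}(\mu,L)\big)\le\varepsilon .
$$

Appendix D gives the proof. Three observations explain the statement.

**All tail levels are covered.** The choice $n=N$ controls the most extreme members of the output ensemble. Smaller $n$ controls intermediate quantiles. The weights depend on neither $n$ nor $N$.

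**The tail is read from the sample.** We assume no uniformity in (4). The family $\mathcal K$ may contain measures that agree up to an arbitrarily remote quantile and have different limit sets, as in the spliced testbed of Hargenrader et al. The body then cannot reveal $L$, and the transformer must estimate it from the extremes.

**Rigid kernels cannot do this.** For a rigid kernel, the output hull converges to $h(L)$ with $h$ homogeneous. Doubling $L$ doubles $h(L)$. Such a transformer cannot even send Pareto laws with indices $\alpha$ and $2\alpha$ to a common finite tail index.

### 4.3 Effect of removing the symlog transform

Without the transform, the natural input class is $\mathcal P_{>1}$, the measures with a finite moment of some order greater than one. It contains all the benchmark inputs of Hargenrader et al.

**Theorem 3.** *Let $g$ be any kernel, and consider the condition*

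$$
g(s)=O(s^\eta)\quad\text{and}\quad 1/g(-s)=O(s^{1+\eta})\qquad\text{as }s\to\infty,\text{ for every }\eta>0. \tag{5}
$$

*(a) If (5) fails, there are a single head and a measure $\mu\in\mathcal P_{>1}$ such that the head is undefined at $\mu$ or its output has infinite mean.*

*(b) If (5) holds, every transformer $T$ is defined on $\mathcal P_{>1}$. Moreover, there is one homogeneous map $h$ such that $T(\mu,x)=h(x)+o(|x|)$ for every $\mu\in\mathcal P_{>1}$.*

Appendix E gives the proof. Changing the kernel alone therefore never gives both stability and tail adaptation. By Theorem 1, applying symlog alone to softmax does not give them either. The two remedies must be combined.

## 5 Conclusion

After symlog, an attention kernel is stable and universal on heavy-tailed measures exactly when it grows no faster than $e^{C\sqrt s}$ and decays like $e^{-c|s|}$, in the sense of (3). Two attention layers then estimate the tail of the input and produce a prescribed tail in the output. The linear-ELU, squared-ELU, and sigmoid kernels qualify. Softmax and log-ELU do not.

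**Limitations.** The results concern what transformers can represent. They do not explain the ensemble collapse that Hargenrader et al. observe during training, and they do not predict energy distances for normalized models at fixed $N$. Instability is a statement about population measures, since attention on a finite ensemble is always defined. Tails are matched on a logarithmic scale, so tail indices are controlled but multiplicative constants are not.

**Future work.** A rate of convergence in (4) should lead to sample bounds in Theorem 2, and a modulus of continuity for the target should lead to bounds on the number of heads. It would also be useful to find a training objective that is sensitive to the limit set, and to test whether training finds threshold heads.

## A Stability and rigidity

In the appendices, $\mathcal M=\mathcal M(a,B)$ and $\Omega=\Omega(a,B,b)$. We write $t=\langle x\rangle$ and $\tau=t^\beta$. By Markov's inequality, we may fix $R\ge1$ with $\mu(\langle y\rangle\le R)\ge1/2$ for all $\mu\in\mathcal M$.

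For a score $S$, the *weight* of a set $E$ is $w(E)=\int_E g(S(y))\,\mu(dy)$. The attention distribution is $\pi=w/w(\mathbb R^d)$.

**Lemma 1.** *Suppose that $\kappa_\pm<\infty$, and let $C_0>0$. There are constants $K,C$ such that*

$$
\int\langle y\rangle\,\pi(dy)\le Kt+C
$$

*whenever $\mu\in\mathcal M$, $t\ge1$, and $|S(y)|\le C_0t\langle y\rangle$. If $\kappa_+=\kappa_-=0$, then $K>0$ may be taken arbitrarily small, with $C$ depending on $K$.*

*Proof.* Fix $K_0>\max\{\kappa_+,\kappa_-\}$. There is $C_1$ such that, for $s\ge0$,

$$
g(s)\le C_1e^{K_0s^{\beta/2}},\qquad g(-s)\ge C_1^{-1}e^{-K_0s^\beta}.
$$

Restricting to $\langle y\rangle\le R$ gives $w(\mathbb R^d)\ge(2C_1)^{-1}e^{-K_0(C_0R)^\beta\tau}$. The arithmetic–geometric mean inequality gives

$$
g(S(y))\le C_1\exp\Big(\frac a2\langle y\rangle^\beta+\frac{K_0^2C_0^\beta}{2a}\tau\Big). \tag{6}
$$

In particular $w(\mathbb R^d)<\infty$. With $K_1=K_0(C_0R)^\beta+K_0^2C_0^\beta/(2a)$, the two bounds yield

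$$
\pi(\langle y\rangle>r)\le2C_1^2B\exp\big(K_1\tau-\tfrac a2r^\beta\big).
$$

Put $K=(4K_1/a)^{1/\beta}$. For $r\ge Kt$, the right side is at most $2C_1^2Be^{-ar^\beta/4}$. Integrating over $r$ proves the bound. If both rates vanish, let $K_0\to0$, so that $K\to0$. ∎

**Proposition 1.** *If $\kappa_\pm<\infty$, every feature $f$ is defined and continuous on $\mathcal M\times\mathbb R^d$, and $|f(\mu,x)|\le C_f\langle x\rangle$ there. Consequently $g$ is stable. If $\kappa_+=\kappa_-=0$, then $g$ is rigid.*

*Proof.* We use induction on the construction of $f$. ReLU networks preserve continuity and linear growth. For a head, the induction hypothesis gives $|S(y)|\le C_0t\langle y\rangle$ and $|v(\mu,y)|\le C_v\langle y\rangle$. By Lemma 1, the head is defined and bounded by $C_v(Kt+C)$.

If $(\mu_n,x_n)\to(\mu,x)$, the integrands in (1) converge locally uniformly in $y$. By (6), they are bounded by a constant times $\langle y\rangle e^{a\langle y\rangle^\beta/2}$, which is uniformly integrable over $\mathcal M$. Both integrals therefore converge, and the head is continuous.

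A map of linear growth sends $\mathcal T_\beta$ into $\mathcal T_\beta$, so $g$ is stable.

If both rates vanish, Lemma 1 shows that every head is $o(\langle x\rangle)$ uniformly on $\mathcal M$. Let $h$ be the network obtained from $T$ by setting all heads and biases to zero. It is continuous and homogeneous. Since affine maps and ReLU are Lipschitz, $T(\mu,x)-h(x)=o(\langle x\rangle)$ uniformly on $\mathcal M$. ∎

The converse uses measures on the positive first coordinate axis, which we identify with $(0,\infty)$.

**Lemma 2.** *Let $\mu$ be supported on points $0<u_1<v_1<u_2<v_2<\cdots$ tending to infinity. Let $S(x,y)$ be nondecreasing in $y$ for $x>0$. Suppose that, for some $c>0$ and all $n$,*

$$
g(S(u_n,v_n))\,\mu(\{v_n\})\ge c\,g(S(u_n,u_n)).
$$

*If the head with score $S$ and value $y$ is defined at $\mu$, its output at the query $u_n$ is at least $cv_n/(1+c)$.*

*Proof.* The atoms at or below $u_n$ have total weight at most $g(S(u_n,u_n))$. All other atoms lie in $[v_n,\infty)$. Hence $\pi([v_n,\infty))\ge c/(1+c)$. ∎

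**Proposition 2.** *If $\kappa_+=\infty$ or $\kappa_-=\infty$, then $g$ is not stable.*

*Proof.* We first choose a score such that, for each integer $m\ge2$, there are arbitrarily large $u$ with

$$
g(S(u,mu))\,e^{-(mu)^\beta}\ge g(S(u,u)). \tag{7}
$$

If $\kappa_-=\infty$, take $S(x,y)=y-2x$. The left side of (7) is at least $g(0)e^{-(mu)^\beta}$ and the right side is $g(-u)$. So (7) holds for all large $u$.

If $\kappa_+=\infty$, take $S(x,y)=xy$. Suppose that (7) fails for all large $u$. Then $\log g(ms)\le\log g(s)+m^\beta s^{\beta/2}$ for all $s\ge s_0$, for some $s_0>0$. Summing a geometric series gives $\log g(m^js_0)=O(m^{j\beta/2})$, which contradicts $\kappa_+=\infty$.

Choose $u_n\ge1$ satisfying (7) with $m=n+1$. Put $v_n=(n+1)u_n$, and arrange that $u_{n+1}>v_n$. Define

$$
\mu=c\sum_n\big(e^{-u_n^\beta}\delta_{u_n}+e^{-v_n^\beta}\delta_{v_n}\big),
$$

where $c$ normalizes the mass. The atoms grow at least geometrically, so $\mu\in\mathcal T_\beta$.

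If the head of Lemma 2 is defined at $\mu$, its output $A$ satisfies $A(u_n)\ge c'(n+1)u_n$ with $c'=c/(1+c)$. For every $a'>0$,

$$
\int e^{a'|A|^\beta}d\mu\ge c\sum_n\exp\Big(\big(a'(c'(n+1))^\beta-1\big)u_n^\beta\Big)=\infty .
$$

So the output measure is not in $\mathcal T_\beta$. ∎

Propositions 1 and 2 prove Theorem 1(a) and the "if" part of (c).

## B Tail universality

Throughout this appendix, $\kappa_+<\infty$ and $0<\kappa_-<\infty$. We construct two kinds of head and then apply the Stone–Weierstrass theorem.

### B.1 Multiplying a bounded feature by the size of the query

**Lemma 3.** *Let $\gamma$ be a bounded scalar feature of depth at most $1$, and let $\varepsilon>0$. There is a feature $f$ of depth at most $2$ such that $|f-\langle x\rangle\gamma|\le\varepsilon\langle x\rangle$ on $\Omega$.*

*Proof.* After an affine change, assume $0\le\gamma\le1$. Fix an integer $m\ge1/\varepsilon$, and put $\gamma_j=\operatorname{clip}(m\gamma-j+1)$ for $1\le j\le m$. Then $\gamma=m^{-1}\sum_j\gamma_j$. At each $(\mu,x)$, at most one $\gamma_j$ lies strictly between $0$ and $1$.

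Since $\kappa_->0$, we have $g(-s)\le Ce^{-\kappa_-s^\beta/2}$ for $s\ge0$. We can therefore choose $\Lambda>0$ such that

$$
g(-\Lambda t/2)\le g(0)e^{-bt^\beta}\qquad\text{for all }t\ge1 .
$$

Let $A_j$ be the head with value $\langle y\rangle$ and score

$$
S(y)=\Lambda\big(\gamma_j(\mu,x)\langle y\rangle-t\big).
$$

This score is the inner product of $q=\Lambda(\gamma_j,-t)$ and $k=(\langle y\rangle,1)$. Put $D=\sup_{\mu\in\mathcal M}\int\langle y\rangle\,d\mu$.

If $\gamma_j(\mu,x)=0$, the score is constant in $y$, so $A_j\le D$.

If $\gamma_j(\mu,x)=1$, then (2) gives

$$
w(\langle y\rangle\ge t)\ge g(0)e^{-b\tau}\ge g(-\Lambda t/2)\ge w(\langle y\rangle\le t/2).
$$

Hence $\pi(\langle y\rangle>t/2)\ge1/2$, and $A_j\ge t/4$.

Now define

$$
f_j=\min\big\{t,\ 4(A_j-D)_++4D\gamma_j\big\}.
$$

This feature lies in $[0,t]$. It equals $0$ when $\gamma_j=0$ and equals $t$ when $\gamma_j=1$. Thus $f=m^{-1}\sum_jf_j$ satisfies $|f-t\gamma|\le t/m$. ∎

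### B.2 Testing an exponentially small probability

The next head gives the body of $\mu$ a prescribed exponentially small weight and compares it with the weight of the tail.

**Lemma 4.** *Let $\psi\in\mathcal H$, $0<r'<r$, and $0<u<u'$. There are a feature $\gamma$ of depth $1$ with values in $[0,1]$ and a number $t_0$ such that, for $\mu\in\mathcal M$ and $t\ge t_0$,*

$$
\mu(\psi\ge rt)\ge e^{-u\tau}\ \Longrightarrow\ \gamma(\mu,x)=1,\qquad
\mu(\psi\ge r't)\le e^{-u'\tau}\ \Longrightarrow\ \gamma(\mu,x)=0 .
$$

*Proof.* Let $u_*=(u+u')/2$, and define $s_*>0$ by $\kappa_-s_*^\beta=u_*$. Choose $\Lambda$ with $\kappa_-(\Lambda(r-r'))^\beta>u'$. Then $\Lambda r>s_*$.

Put $\chi(y)=\operatorname{clip}(R+1-\langle y\rangle)$. Let $A$ be the head with value $\operatorname{clip}(R+2-\langle y\rangle)$ and score

$$
S(y)=\Lambda\psi(y)-t\big[\Lambda r(1-\chi(y))+s_*\chi(y)\big].
$$

The score is the inner product of $q=(1,t)$ with a ReLU network in $y$. The bracket lies in $[s_*,\Lambda r]$. The following four estimates hold uniformly on $\mathcal M$ as $t\to\infty$.

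1. We have $S=-s_*t+O(1)$ on $\langle y\rangle\le R$, and $S\le-s_*t+O(1)$ on $\langle y\rangle\le R+2$. Both sets therefore have weight $e^{-u_*\tau+o(\tau)}$.

2. On $\{\langle y\rangle\ge R+1,\ \psi<r't\}$, we have $S\le-\Lambda(r-r')t$. This set has weight at most $e^{-u'\tau}$ for large $t$.

3. On $\{\psi\ge rt\}$, we have $S\ge0$. This set has weight at least $g(0)\mu(\psi\ge rt)$.

4. Everywhere, $g(S(y))\le g(\Lambda\psi(y))\le C\exp(C\langle y\rangle^{\beta/2})$. Every moment of this bound is uniformly bounded on $\mathcal M$. Fix $\theta\in(u_*/u',1)$. Hölder's inequality gives $w(\psi\ge r't)\le C_\theta\,\mu(\psi\ge r't)^\theta$.

If $\mu(\psi\ge rt)\ge e^{-u\tau}$, estimates 1 and 3 give

$$
A\le\pi(\langle y\rangle\le R+2)\le e^{-(u_*-u)\tau+o(\tau)}.
$$

If $\mu(\psi\ge r't)\le e^{-u'\tau}$, estimates 1, 2, and 4 give

$$
1-A\le\pi(\langle y\rangle\ge R+1)\le e^{-(\theta u'-u_*)\tau+o(\tau)}.
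$$

Both bounds are below $1/3$ for large $t$. Take $\gamma=\operatorname{clip}(2-3A)$. ∎

### B.3 Density

**Proposition 3.** *The kernel is tail-universal, with two attention layers.*

*Proof.* Let $\mathcal A$ be the uniform closure on $\Omega$ of the functions $f/\langle x\rangle$, where $f$ is a scalar feature of depth at most $2$. Its members are bounded by Proposition 1.

*Closure properties.* The space $\mathcal A$ is linear and contains $1=\langle x\rangle/\langle x\rangle$. It is closed under ReLU, because $(f/\langle x\rangle)_+=f_+/\langle x\rangle$. Hence it is closed under ReLU networks. These networks are dense in the continuous functions on any compact subset of a Euclidean space. So every continuous function of finitely many members of $\mathcal A$ belongs to $\mathcal A$. In particular, $\mathcal A$ is a closed algebra.

*The measure and the query.* The coordinates of $x/\langle x\rangle$ belong to $\mathcal A$. For a bounded ReLU network $\varphi$, the function $\int\varphi\,d\mu$ is a head with zero score, so it belongs to $\mathcal A$ by Lemma 3. These integrals are weakly continuous and separate measures.

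By the Stone–Weierstrass theorem, $\mathcal A$ contains $F(\mu,x/\langle x\rangle)$ for every continuous $F$ on $\mathcal M\times[-1,1]^d$. This includes every continuous function on $\mathcal M\times\mathbb R^d$ with compact support.

*The tail statistics.* Fix $\psi$ and $\lambda$, and write $\Phi=\Phi_{\psi,\lambda}(\mu,t)$. For an integer $m\ge2$, put

$$
\delta=\lambda^\beta/m,\qquad r_j=(j\delta)^{1/\beta},\qquad P_j=\mu(\psi\ge r_jt),\qquad V=\max_{0\le j\le m}\big(j\delta+\tau^{-1}\log P_j\big).
$$

Since $P_0=1$, we have $V\ge0$. Splitting the integral that defines $\Phi$ at the levels $r_jt$ gives

$$
V\le\Phi\le V+\delta+\tau^{-1}\log(m+1). \tag{8}
$$

For $1\le i<j\le m$, let $\gamma_{ij}$ be the feature of Lemma 4 with $(r',r,u,u')=(r_{j-1},r_j,i\delta,(i+1)\delta)$. Define

$$
\widehat V=\max_{i<j}\,(j-i)\,\delta\,\gamma_{ij}.
$$

This is a bounded feature of depth $1$, so $\widehat V\in\mathcal A$ by Lemma 3. We compare it with $V$ for large $t$.

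If $\gamma_{ij}>0$, then $P_{j-1}>e^{-(i+1)\delta\tau}$, so $V\ge(j-i-2)\delta$. Hence $\widehat V\le V+2\delta$.

Conversely, suppose that $V>\delta$, and let $j$ attain the maximum in $V$. Let $i\ge1$ be the least integer with $P_j\ge e^{-i\delta\tau}$. Then $V\le(j-i+1)\delta$, which forces $i<j$. Since $\gamma_{ij}=1$, we get $\widehat V\ge V-\delta$. This last inequality is trivial when $V\le\delta$.

Together with (8), these bounds give $t_1$ such that $|\widehat V-\Phi|\le3\delta$ for $t\ge t_1$. Put $\zeta=\operatorname{clip}(t_1+1-t)$. Both $\zeta$ and $\zeta\Phi$ are continuous with compact support in $\mathcal M\times\mathbb R^d$. Therefore $\zeta\Phi+(1-\zeta)\widehat V$ belongs to $\mathcal A$, and it is within $3\delta$ of $\Phi$. Letting $m\to\infty$ shows that $\Phi\in\mathcal A$.

*Conclusion.* The functions $F\in C(\mathcal Z)$ with $F\circ J\in\mathcal A$ form a closed algebra. We have shown that it contains the constants and separates the points of $\mathcal Z$. It is therefore all of $C(\mathcal Z)$. Apply this to each coordinate of the target. ∎

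## C Obstructions to universality

**Proposition 4.** *Let $g$ be stable.*

*(i) If $\kappa_-=0$, then $g$ is not tail-universal.*

*(ii) Transformers with one attention layer are not tail-universal.*

*(iii) If $\kappa_+>0$ or $\kappa_->0$, then $g$ is not rigid.*

*Proof.* Fix $0<a<b$, chosen so that $a<\kappa_+<b$ if $\kappa_+>0$. Put $B=1+e^{a2^\beta}$. For $\alpha\in(a,b)$, $p\in\{1/4,3/4\}$, and $t>2$, let $x_t=(t-1)e_1$ and

$$
\mu_{t,p}=(1-e^{-\alpha\tau})\big((1-p)\delta_0+p\delta_{e_1}\big)+e^{-\alpha\tau}\delta_{x_t}.
$$

Then $(\mu_{t,p},x_t)\in\Omega$. The target

$$
G(\mu,x)=\langle x\rangle\int\min\{|y|,1\}\,\mu(dy)
$$

is tail-continuous and satisfies $G(\mu_{t,p},x_t)=pt+o(t)$. Suppose that, for some $\alpha$ and some sequence $t\to\infty$, the outputs of a transformer for the two values of $p$ differ by $o(t)$. Its weighted error is then at least $1/4$.

(i) We claim that each scalar feature $f$ satisfies

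$$
f(\mu_{t,p},x_t)=c_f(\alpha)\,t+o(t)
$$

for all but finitely many $\alpha$, where $c_f$ takes finitely many values and does not depend on $p$. The claim holds for coordinates and constants, and it is preserved by ReLU networks.

Consider a head whose features $q,k,v$ satisfy the claim. By Proposition 1, its values at $0$ and $e_1$ are $O(1)$, and its scores there are $O(t)$. Since $\kappa_-=0$ and $\kappa_+<\infty$, these two atoms have total weight $e^{o(\tau)}$.

The score at $x_t$ is $(c+o(1))t^2$, where $c=c_q(\alpha)\cdot c_k(\alpha)$. If $c\le0$, the weight of $x_t$ is at most $e^{-\alpha\tau+o(\tau)}$. If $c>0$, it is

$$
\exp\big((\kappa_+c^{\beta/2}-\alpha)\tau+o(\tau)\big).
$$

Exclude the finitely many $\alpha$ of the form $\kappa_+c^{\beta/2}$. For the remaining $\alpha$, the mass $\pi(\{x_t\})$ tends to $0$ or to $1$, independently of $p$. The head satisfies the claim with coefficient $0$ or $c_v(\alpha)$. This proves (i).

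(ii) With one attention layer, scores and values do not depend on the measure. For each head, let $g_0(t),g_1(t),g_*(t)$ be the kernel values at the keys $0,e_1,x_t$ for the query $x_t$. Pass to a sequence $t\to\infty$ along which

$$
\tau^{-1}\log\frac{g_*(t)}{g_0(t)+g_1(t)}
$$

converges in $[-\infty,\infty]$ for every head. Choose $\alpha$ different from these finitely many limits.

For each head, $\pi(\{x_t\})$ then tends to $0$ or to $1$, independently of $p$. The head outputs for the two values of $p$ differ by $o(t)$. The same holds after the final ReLU network, which is Lipschitz.

(iii) If $\kappa_->0$, Proposition 3 approximates $G$ with error below $1/4$. This is impossible for a rigid kernel.

If $\kappa_-=0<\kappa_+$, take the head with score $\langle x\rangle\langle y\rangle$ and value $\langle y\rangle$. By the calculation in (i), its output at $x_t$ is $t+o(t)$ for $\alpha<\kappa_+$ and $o(t)$ for $\alpha>\kappa_+$. All these measures lie in $\mathcal M$, so no single map $h$ describes both cases. ∎

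Propositions 1–4 complete the proof of Theorem 1.

## D Operators on ensembles

In this appendix, $\beta=1$.

### D.1 Limit sets

**Lemma 5.** *The functions $m_\psi$, $\psi\in\mathcal H$, are continuous on $\mathcal S_d$ and separate its points. If $\mu$ has limit set $L$ and $X_1,X_2,\dots$ are i.i.d. with law $\mu$, then $\operatorname{hull}(X_1,\dots,X_n)\to L$ in probability.*

*Proof.* Continuity follows from the uniform continuity of $\psi$ on bounded sets.

On the unit sphere, ReLU networks without biases form a vector lattice that separates points and contains the constant $|y|=1$. By the lattice form of the Stone–Weierstrass theorem, they are dense in the continuous functions there. Taking positive parts and rational weights, we see that $\mathcal H$ approximates every continuous homogeneous $\psi\ge0$ uniformly on bounded sets. It suffices to separate sets with such a $\psi$.

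Let $z\in L'\setminus L$. Since $L$ is star-shaped, it misses the ray $\{sz:s\ge1\}$. Put

$$
\psi_\delta(y)=\frac{|y|}{|z|}\Big(1-\frac1\delta\Big|\frac y{|y|}-\frac z{|z|}\Big|\Big)_+,\qquad \psi_\delta(0)=0 .
$$

Then $m_{\psi_\delta}(L')\ge1$. If $m_{\psi_\delta}(L)\ge1$ for all $\delta>0$, compactness would give a point of $L$ on that ray. So some $\psi_\delta$ separates $L$ from $L'$.

By (4), $\log\mu(\psi\ge s\log n)/\log n\to-s/m_\psi(L)$ for every $s>0$. Independence then gives $\max_{i\le n}\psi(X_i)/\log n\to m_\psi(L)$ in probability. The left side is $m_\psi$ evaluated at the hull.

Taking $\psi=|\cdot|$ confines the hulls to a fixed ball with probability tending to one. The members of $\mathcal S_d$ inside that ball form a compact space. On it, the continuous injection $(m_\psi)_{\psi\in\mathcal H}$ has a continuous inverse. The hulls therefore converge to $L$. ∎

### D.2 Proof of Theorem 2

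Put $\eta=\varepsilon/5$ and $\mathcal M'=\mathcal M(a,2B)$. We may assume that $b\ge1$.

**Step 1: a transport for the body.** This step follows Furuya, Nelsen, and Cole (2026).

The family $\Psi_{\rm body}(\mathcal K)$ is compact, hence tight. We can therefore choose points $z_1,\dots,z_k$ and a continuous partition of unity $\varphi_1,\dots,\varphi_k$ on $\mathbb R^{d'}$ such that

$$
\sum_l\int\varphi_l(z)\min\{|z-z_l|,1\}\,\nu(dz)\le\eta\qquad\text{for all }\nu\in\Psi_{\rm body}(\mathcal K).
$$

Let $p_l(\mu)=\int\varphi_l\,d\Psi_{\rm body}(\mu)$ and $s_l=p_1+\dots+p_l$. Then $\sum_lp_l(\mu)\delta_{z_l}$ is within $W$-distance $\eta$ of $\Psi_{\rm body}(\mu)$.

Put $U(\mu,x)=\mu(y_1\le x_1)$. The first marginals are atomless, so $U$ is continuous on $\mathcal K\times\mathbb R^d$, and $U(\mu,X)$ is uniform on $[0,1]$ for $X\sim\mu$. Define

$$
G_0(\mu,x)=z_1+\sum_{l<k}(z_{l+1}-z_l)\operatorname{clip}\Big(\frac k\eta\big(U(\mu,x)-s_l(\mu)\big)\Big).
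$$

Outside an event of probability at most $\eta$, we have $G_0(\mu,X)=z_l$ when $s_{l-1}<U\le s_l$. Hence

$$
W\big(G_0(\mu,\cdot)_\sharp\mu,\ \Psi_{\rm body}(\mu)\big)\le2\eta . \tag{9}
$$

Extend $G_0$ continuously to $\mathcal M'\times\mathbb R^d$ by Tietze's theorem.

**Step 2: a transport for the limit set.** All sets $\Psi_{\rm tail}(\mu,L)$ lie in a ball of some radius $R'>0$. Let $\theta_1,\dots,\theta_m$ be a $\delta$-net of the unit sphere of $\mathbb R^{d'}$, with $\delta=\eta/(2R')$. Define

$$
\chi_j(z)=|z|\operatorname{clip}\Big(2-\frac1\delta\Big|\frac z{|z|}-\theta_j\Big|\Big),\qquad
\xi_j(\mu,L)=m_{\chi_j}\big(\Psi_{\rm tail}(\mu,L)\big)\,\theta_j ,
$$

with $\chi_j(0)=0$. The maps $\xi_j$ are continuous, and

$$
d_H\Big(\bigcup_j[0,\xi_j(\mu,L)],\ \Psi_{\rm tail}(\mu,L)\Big)\le\eta . \tag{10}
$$

Indeed, a nonzero point $z$ of the target has direction within $\delta$ of some $\theta_j$, and then $|z|\theta_j\in[0,\xi_j]$. Conversely, if $\xi_j\ne0$, a maximizer $z$ of $\chi_j$ has $|z|\ge|\xi_j|$ and direction within $2\delta$ of $\theta_j$. The segment $[0,z]$ lies in the target and comes within $2\delta R'$ of every point of $[0,\xi_j]$.

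Choose nonzero continuous homogeneous functions $\psi_1,\dots,\psi_m\ge0$ on $\mathbb R^d$ that are positive on pairwise disjoint sets. This is possible when $d\ge2$. When $d=d'=1$, we have $m=2$ and use the positive and negative parts. Every $L\in\mathcal L$ contains a neighborhood of $0$, so $m_{\psi_j}(L)>0$. Put

$$
c_j(\mu,L)=\frac{\xi_j(\mu,L)}{m_{\psi_j}(L)},\qquad h_{\mu,L}(x)=\sum_j\psi_j(x)\,c_j(\mu,L).
$$

At most one term is nonzero at each $x$, and $\psi_j(L)=[0,m_{\psi_j}(L)]$. Therefore

$$
h_{\mu,L}(L)=\bigcup_j[0,\xi_j(\mu,L)]. \tag{11}
$$

**Step 3: recovering the limit set from the tail statistics.** Fix a rational $\lambda\in(0,a/8]$, and write $\Phi(\mu,t)=(\Phi_{\psi,\lambda}(\mu,t))_{\psi\in\mathcal H}$. If $\mu$ has limit set $L$, then (4) and (8), applied with arbitrarily fine grids, give

$$
\lim_{t\to\infty}\Phi(\mu,t)=\iota(L):=\Big(\lambda\big(1-1/m_\psi(L)\big)_+\Big)_{\psi\in\mathcal H}. \tag{12}
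$$

The family $\mathcal H$ is closed under multiplication by positive rationals, so $\iota(L)$ determines every $m_\psi(L)$. By Lemma 5, $\iota$ is continuous and injective on the compact space $\mathcal L$. It is thus a homeomorphism onto its image. Tietze's theorem gives continuous maps $\tilde c_j$ on $\mathcal M'\times[0,\lambda]^{\mathcal H}$ such that

$$
\tilde c_j(\mu,\iota(L))=c_j(\mu,L)\qquad\text{on }\mathcal K\times\mathcal L .
$$

**Step 4: the transformer.** Choose $R_1\ge1$ with $\mu(\langle y\rangle>R_1)\le\eta$ on $\mathcal K$, and put $\zeta(x)=\operatorname{clip}(R_1+1-\langle x\rangle)$. Define

$$
G(\mu,x)=\zeta(x)\,G_0(\mu,x)+(1-\zeta(x))\sum_j\psi_j(x)\,\tilde c_j\big(\mu,\Phi(\mu,\langle x\rangle)\big).
$$

The function $\zeta$ has compact support, and $\psi_j(x)/\langle x\rangle=\psi_j(x/\langle x\rangle)$. So $G$ is tail-continuous on $\Omega'=\Omega(a,2B,4b)$. Proposition 3 gives a transformer with two attention layers such that

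$$
|T-G|\le\eta'\langle x\rangle\quad\text{on }\Omega',\qquad \eta'=\eta\min\{1/R_1,\ a/4\}. \tag{13}
$$

**Step 5: the sample lies in the domain.** Fix $\mu\in\mathcal K$ with limit set $L\in\mathcal L$. Almost surely, $\mu_N\to\mu$ weakly. Each of the following events has probability tending to one.

- We have $\mu_N\in\mathcal M'$, by the law of large numbers.
- We have $\max_{i\le N}\langle X_i\rangle\le(2/a)\log N$ and $\max_{i\le n}\langle X_i\rangle\le(2/a)\log n$, by Markov's inequality and a union bound.
- For any fixed finite set of $\psi\in\mathcal H$, we have $\sup_r|\mu_N(\psi\ge r)-\mu(\psi\ge r)|\le N^{-1/3}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, which bounds the probability of a uniform deviation larger than $s$ by $2e^{-2Ns^2}$ (Massart, 1990).

We work on these events, with $|\cdot|$ among the chosen $\psi$, and check that $(\mu_N,X_i)\in\Omega'$ for every $i\le N$.

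If $4b\langle X_i\rangle\ge\log N$, the mass $1/N$ of $X_i$ itself is enough. Otherwise,

$$
\mu(|y|\ge|X_i|)\ge e^{-b\langle X_i\rangle}\ge N^{-1/4}.
$$

For large $N$, this gives $\mu_N(|y|\ge|X_i|)\ge\frac12e^{-b\langle X_i\rangle}\ge e^{-4b\langle X_i\rangle}$. Thus (13) applies at every sample point.

**Step 6: the tail of the output.** Let $1\le t\le(2/a)\log N$. The integrand $e^{\min\{\psi,\lambda t\}}$ is a nondecreasing function of $\psi$ with values in $[1,N^{1/4}]$. Integration by parts and the third event give

$$
|\Phi_{\psi,\lambda}(\mu_N,t)-\Phi_{\psi,\lambda}(\mu,t)|\le N^{-1/12}
$$

simultaneously for all such $t$ and all $\psi$ in the chosen finite set.

Write $h=h_{\mu,L}$. The maps $\tilde c_j$ are continuous at $(\mu,\iota(L))$, and a basic neighborhood of $\iota(L)$ restricts only finitely many coordinates. By (12), there is therefore a deterministic $t_\mu\ge R_1+1$ such that, with probability tending to one,

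$$
|G(\mu_N,X_i)-h(X_i)|\le\eta'\langle X_i\rangle\qquad\text{whenever }\langle X_i\rangle\ge t_\mu .
$$

Both $G$ and $h$ are bounded on $\langle x\rangle\le t_\mu$. Together with (13), this yields a constant $C_\mu$ such that

$$
|Y_i-h(X_i)|\le2\eta'\langle X_i\rangle+C_\mu\qquad\text{for all }i\le N .
$$

For $i\le n$, the right side is at most $(\eta+o(1))\log n$. Since $h$ is homogeneous,

$$
d_H\big(\operatorname{hull}(Y_1,\dots,Y_n),\ h(\operatorname{hull}(X_1,\dots,X_n))\big)\le\eta+o(1).
$$

The second set converges to $h(L)$ in probability by Lemma 5. By (10) and (11), the tail error is at most $2\eta+o(1)$.

**Step 7: the body of the output.** If $\langle X_i\rangle\le R_1$, then (13) and the continuity of $G_0$ give $|Y_i-G_0(\mu,X_i)|\le\eta+o(1)$, uniformly in $i$. The other indices form a fraction at most $\eta+o(1)$ of the sample. The empirical measure of the points $G_0(\mu,X_i)$ converges weakly to $G_0(\mu,\cdot)_\sharp\mu$. By (9), the body error is at most $4\eta+o(1)$.

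Both errors are below $\varepsilon=5\eta$ with probability tending to one. ∎

## E Untransformed polynomial tails

*Proof of Theorem 3.* (a) Suppose first that $g(s_n)\ge s_n^\eta$ for some $\eta>0$ and $s_n\to\infty$. Let $\mu$ be Pareto with scale $1$ and index $1+\eta/2$. Then

$$
\int g(y)\,y\,\mu(dy)\ge s_n^{1+\eta}\mu([s_n,\infty))=s_n^{\eta/2}\longrightarrow\infty .
$$

The head with score $y$ and value $y$ is undefined at $\mu$.

Otherwise the second bound in (5) fails. There are then $r>1$ and $u_n\to\infty$ with $g(-u_n)\le u_n^{-r}$. Choose $p\in(1,\sqrt r)$, and put $v_n=u_n^{r/p}$. Pass to a subsequence with $u_n\ge2^n$ and $u_{n+1}>v_n$. Define the probability measure

$$
\mu=c\sum_n\big(u_n^{-p}\delta_{u_n}+v_n^{-p}\delta_{v_n}\big).
$$

It has finite moments of all orders below $p$, so $\mu\in\mathcal P_{>1}$. We may also assume $v_n\ge2u_n$, since $r/p>1$.

For the score $S(x,y)=y-2x$,

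$$
g(S(u_n,v_n))\,\mu(\{v_n\})\ge c\,g(0)\,u_n^{-r}\ge c\,g(0)\,g(S(u_n,u_n)).
$$

By Lemma 2, the head is undefined or its output at $u_n$ is at least $c'v_n$, with $c'>0$ independent of $n$. In the second case, its mean is at least $cc'\sum_nu_n^{r/p-p}=\infty$.

(b) Fix $\mu$ with $\int\langle y\rangle^p\,d\mu<\infty$ and $p>1$. Choose $\eta>0$ with $1+3\eta<p$. Consider a score with $|S(y)|\le C_0t\langle y\rangle$.

Restricting to a ball of $\mu$-mass at least $1/2$ and using (5) gives $w(\mathbb R^d)\ge c\,t^{-1-\eta}$. Also $g(S(y))\le C(t\langle y\rangle)^\eta$. Therefore

$$
\int\langle y\rangle^{p-\eta}\,\pi(dy)\le C't^{1+2\eta}.
$$

Jensen's inequality gives

$$
\int\langle y\rangle\,\pi(dy)\le C''\,t^{(1+2\eta)/(p-\eta)}=o(t).
$$

By induction on the construction, every feature is defined at $\mu$ and has at most linear growth, and every head is $o(\langle x\rangle)$. As in Proposition 1, it follows that $T(\mu,x)=h(x)+o(|x|)$, where $h$ is obtained by setting all heads and biases to zero. This map does not depend on $\mu$. ∎
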